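# Label-wise Maximality in the Multilabel Naive Credal Classifier Is $\Sigma_2^p$-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multilabel naive credal classifier of Antonucci and Corani summarises its maximal sequences by approximating, for each label, the set of states that occur in them. We determine how far such a summary can be improved. The results concern the global imprecise Dirichlet model with all its consistency constraints and any fixed integer equivalent sample size. Deciding whether a state of a label occurs in a maximal sequence is $\Sigma_2^p$-hard, and it is $\Sigma_2^p$-complete under an inverse-polynomial gap promise. For $q$ labels and any fixed $\varepsilon>0$, it is $\Sigma_2^p$-hard even to tell whether at most $q^\varepsilon$ or at least $q-q^\varepsilon$ labels are indeterminate. The probability ratio behind the decision is NP-hard to approximate within a factor $2^{q^{1-\varepsilon}}$, while a factor $2^{O(q)}$ is achievable when the counts are positive. The lower bounds hold for explicitly listed data with Boolean features and no rare counts.

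*Keywords:* Credal classification, imprecise Dirichlet model, multilabel classification, maximality, computational complexity.

## 1. Introduction

A *credal classifier* works with a set of probability distributions. It discards a class when some other class is more probable under all of them, and the surviving classes are called *maximal*. Zaffalon's naive credal classifier [15] finds them efficiently for a set learned by the *imprecise Dirichlet model* (IDM) [14]. It uses the *global* IDM, in which the priors of different variables must agree on their marginals.

In *multilabel* classification a prediction is a sequence of $q$ Boolean labels, so there can be exponentially many maximal predictions. Antonucci and Corani [1] extend the naive credal classifier to this setting and ask, label by label, which states occur in some maximal sequence. Their polynomial-time algorithm is designed to give an outer approximation of the answer. It is natural to hope for an exact algorithm, or at least for a guarantee on the number of labels left undecided.

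Earlier work does not settle this. De Bock and de Cooman [5] compute the maximal sequences of imprecise hidden Markov models under epistemic irrelevance. Cano et al. [2] describe inference under the global IDM beyond the naive classifier as an open problem, and they restrict the model to extreme priors, as do Corani and de Campos [4]. Updating is NP-hard in credal trees [10], and a maximin version of MAP is $\Sigma_2^p$-complete in credal networks of bounded width [6]. Those reductions design their own local credal sets. Here the credal sets are dictated by the counts, no variable is summed out, and the priors of different labels interact through a single real number.

We show that this one number makes the label-wise question hard for the second level of the polynomial hierarchy. Unless the hierarchy collapses, every polynomial-time outer approximation sometimes leaves almost all labels undecided although almost all are determinate. This remains true if the algorithm may call a SAT solver. We also determine the best approximation factor for the underlying optimisation, up to an arbitrarily small loss in the exponent.

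Section 2 fixes the notation. Section 3 recalls the classifier and isolates the constraint responsible for the hardness. The results are stated in Section 4, and Section 5 presents the game on which the reductions rest. Conclusions are in Section 6 and proofs in the appendix.

## 2. Preliminaries

An *instance* consists of $N$ complete records of Boolean labels $C_1,\dots,C_q$ and categorical features $F_1,\dots,F_m$, together with an observation $\boldsymbol f$ of the features. The records are listed one by one, and $n(\cdot)$ is their counting function. The equivalent sample size $s$ is a fixed positive integer, which covers the customary values one and two.

An instance is *positive* if no cell of the two-way tables of the pairs $(C_1,C_i)$, $i\ge2$, and $(C_j,F_k)$ is empty. It is *regular* if the features are Boolean, each of these cells contains at least $N/10$ records, and $C_1$ is the label most often equal to one. The last condition is the rule used in [1] to choose $C_1$.

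A problem of distinguishing between two cases belongs to a complexity class if some language of that class contains all inputs of the first case and none of the second. Hardness refers to polynomial-time many-one reductions. We write $a_+:=\max\{a,0\}$, and logarithms are natural.

## 3. The Multilabel Naive Credal Classifier

### 3.1. The Model

The *superclass* $C_1$ is the parent of the *subclasses* $C_2,\dots,C_q$, and every label has its own replica of the features as children. For a sequence $\boldsymbol c\in\{0,1\}^q$ and prior parameters $\boldsymbol t$,

$$
P_{\boldsymbol t}(\boldsymbol c,\boldsymbol f)=\frac{n(c_1)+st(c_1)}{N+s}\prod_{i=2}^q\frac{n(c_1,c_i)+st(c_1,c_i)}{n(c_1)+st(c_1)}\prod_{j=1}^q\prod_{k=1}^m\frac{n(c_j,f_k)+st(c_j,f_k^j)}{n(c_j)+st(c_j)} . \tag{1}
$$

The parameters range over the region $\mathcal T$ of [1, Section 5], given by

$$
\sum_{c_1}t(c_1)=1,\qquad \sum_{c_i}t(c_1,c_i)=t(c_1),\qquad \sum_{f_k^j}t(c_j,f_k^j)=t(c_j), \tag{2}
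$$

$$
\sum_{c_1}t(c_1,c_i)=t(c_i)\qquad (i\ge 2). \tag{3}
$$

On positive instances, an infimum over strictly positive parameters equals the minimum over nonnegative ones, so we take $\mathcal T$ to be closed. Define

$$
D(\boldsymbol c',\boldsymbol c''):=\min_{\boldsymbol t\in\mathcal T}\frac{P_{\boldsymbol t}(\boldsymbol c',\boldsymbol f)}{P_{\boldsymbol t}(\boldsymbol c'',\boldsymbol f)},\qquad
\Psi(\boldsymbol c''):=\max_{\boldsymbol c'}D(\boldsymbol c',\boldsymbol c''),\qquad
\Phi_l(c):=\min_{\boldsymbol c'':\,c''_l=c}\Psi(\boldsymbol c'').
$$

These are the left-hand sides of Eqs. (6), (7) and (8) in [1]. We call $\boldsymbol c''$ the *candidate* and $\boldsymbol c'$ the *challenger*. The challenger *dominates* the candidate if $D(\boldsymbol c',\boldsymbol c'')>1$, and dominance is a strict partial order.

A sequence is maximal exactly when its value of $\Psi$ is one. State $c$ of $C_l$ occurs in a maximal sequence exactly when $\Phi_l(c)=1$. A label is *indeterminate* if both its states occur. We abbreviate $\Phi:=\Phi_1(1)$.

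### 3.2. The Role of the Marginal Constraint

Theorem 1 of [1] gives closed formulas for dominance. Their derivation optimises $t(c_1,c_i)$ and $t(c_i)$ separately, which amounts to dropping Eq. (3). The formulas are therefore lower bounds on $D$, and they can give a different decision.

**Example 1.** *Take $s=1$, the observation $F=1$, and the following seven records of $(C_1,C_2,F)$:*

$$001,\quad 011,\quad 010,\quad 010,\quad 101,\quad 100,\quad 111.$$

*Let $\boldsymbol c'=(1,0)$, $\boldsymbol c''=(1,1)$ and $u:=t(C_2=1)$. By Eq. (3), $t(C_1=1,C_2=1)\le u$. The probability ratio is thus at least*

$$\frac{2}{1+u}\,g(u),\qquad g(u):=\frac{2}{4-u}\cdot\frac{4+u}{2+u}.$$

*The logarithmic derivative of this bound is at most $-\frac12+\frac13+\frac14-\frac13<0$. Hence $D(\boldsymbol c',\boldsymbol c'')\ge g(1)=10/9$, and $\boldsymbol c'$ dominates $\boldsymbol c''$. Eq. (9) of [1] instead gives $\frac22\inf_u g(u)\le g(0)=1$, and reports no dominance.*

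Without Eq. (3), the label-wise question is easy up to numerical precision. To see this, fix $c''_1$.

- For challengers with $c_1'=c_1''$, Eq. (9) of [1] has one factor for each label on which the sequences differ. The candidate survives all these challengers exactly when each $c''_i$ satisfies a separate condition.
- For the other challengers, the states $c'_i$ enter Eq. (10) of [1] only through factors that do not involve $t(c_1)$. The maximum over $\boldsymbol c'$ can then be taken label by label inside the infimum, and so can the minimum over $\boldsymbol c''$.

Only $O(q)$ one-dimensional minimisations remain.

From now on we study the classifier as it is defined in [1], with Eq. (3) in force. We do not use the theorems of that paper.

## 4. The Complexity of Inference

### 4.1. Maximal Labels

Our first result classifies the two decision problems posed in [1].

**Theorem 1.** *Fix an integer $s\ge1$. On regular instances:*

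1. *distinguishing $\Phi=1$ from $\Phi\ge1+N^{-2}$ is $\Sigma_2^p$-complete;*
2. *for a given sequence $\boldsymbol c''$, distinguishing $\Psi(\boldsymbol c'')=1$ from $\Psi(\boldsymbol c'')\ge1+N^{-2}$ is coNP-complete.*

In particular, the exact problems are $\Sigma_2^p$-hard and coNP-hard. The gap shows that this is not an effect of high-precision arithmetic. Nor is the difficulty confined to a few labels.

**Theorem 2.** *Fix an integer $s\ge1$ and $0<\varepsilon<1$. It is $\Sigma_2^p$-hard to distinguish regular instances with at least $q-q^\varepsilon$ indeterminate labels from regular instances with at most $q^\varepsilon$.*

Consider any polynomial-time algorithm, possibly with an NP oracle, that returns for each label a set of states containing all those that occur in maximal sequences. On instances of the first kind it must leave at least $q-q^\varepsilon$ labels undecided. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, it must do the same on some instances of the second kind. In this worst-case sense, no efficient outer approximation is much better than always returning both states.

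### 4.2. Approximating the Optimisation

One might instead look for numerical bounds on $\Phi_l(c)$. The next two theorems show how tight these can be.

**Theorem 3.** *Fix an integer $s\ge1$ and $0<\varepsilon<1$. On regular instances, it is NP-hard to distinguish $\Phi=1$ from $\Phi\ge2^{q^{1-\varepsilon}}$.*

**Theorem 4.** *On positive instances:*

1. *$\log D(\boldsymbol c',\boldsymbol c'')$ can be computed within additive error $\zeta$ in time polynomial in the input size and $1/\zeta$;*
2. *$\log\Phi_l(c)$ can be computed within additive error $q(1+2\log(1+s))$ in polynomial time.*

Thus a single dominance ratio is easy to approximate. For $\Phi_l(c)$ a factor $2^{O(q)}$ is achievable, and the exponent cannot be reduced to $q^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$.

## 5. A Game Played on the Prior

For $b<b'$, call

$$H_{b,b'}(\xi):=(\xi-b)_+^2-(\xi-b')_+^2$$

a *hinge*. It is zero up to $b$, quadratic between $b$ and $b'$, and affine afterwards.

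A *cancellation game* consists of:

- a positive integer $T$ and a set $X\subseteq\{0,\dots,T\}$ containing $0$;
- a function $B:X\to\mathbb Z$ with $B(0)=0$;
- hinges $H_1,\dots,H_h$, $h\ge1$, with integer endpoints in $[0,T]$, each marked *existential* or *universal*.

Its size is $T+h+\max_X|B|$. For weights $w\in[0,1]^h$, let $Z_w:=B+\sum_iw_iH_i$. The first player sets the existential weights. The second player then sets the universal weights and tries to make $Z_w$ vanish on $X$. With weights restricted to $\{0,\frac1R,\dots,1\}$, the value is

$$
E_R:=\max_{\text{existential weights}}\ \min_{\text{universal weights}}\ \max_{j\in X}|Z_w(j)| .
$$

The classifier can simulate every such game.

**Proposition 1.** *Fix an integer $s\ge1$ and $0<\varepsilon<1$. Given a cancellation game of size $S$ and positive integers $1/\eta$ and $R$, a regular instance with the properties below can be built in time polynomial in $S$, $1/\eta$ and $R$. It has $N\le\Pi$ and $q\le R\Pi$, where $\Pi$ is a polynomial in $S$ and $1/\eta$ only.*

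*(a) If $E_R=0$, then $\Phi\ge\exp(R/N^2)$.*

*(b) If $E_R\ge\eta$, then $\Phi=1$. If moreover no hinge is existential, the all-ones sequence is maximal.*

*(c) If $R=1$, some maximal sequence has $c_1=0$. Also, outside a fixed set of at most $q^\varepsilon$ labels, every label equals $c_1$ in every maximal sequence.*

The candidate acts as the first player, the challenger as the second, and $\xi=T\cdot t(C_1=1)$. Eq. (3) ties $t(C_i=1)$ to $t(C_1=1)$, while the features pull $t(C_i=1)$ towards a value of our choice. The best compromise between the two is a hinge.

The next example shows how hinges express a truth value.

**Example 2.** *Let $Y\subseteq\{0,1,2,4,5,6\}$, and require the polynomial identity*

$$\sum_{a\in Y}(\xi-a)^2=\xi^2+(\xi-4)^2+(\xi-5)^2 .$$

*The set $Y$ must have three elements, with sum $9$ and sum of squares $41$. The only triples with sum $9$ are $\{0,4,5\}$ and $\{1,2,6\}$, and both have sum of squares $41$. So there are exactly two solutions, and they are complementary.*

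This is a classical Prouhet–Tarry–Escott identity. Such identities have been used in hardness reductions by Gandikota et al. [7]. For Theorem 3 the hinges instead act as arcs of a flow network. That step is in the spirit of the hardness results for robust network design [3] and zonotope containment [9].

## 6. Conclusions

The label-wise summary of the multilabel naive credal classifier is $\Sigma_2^p$-hard to compute, and it is just as hard to tell whether almost all or almost none of the labels are indeterminate. The hardness comes from requiring each subclass to have the same prior marginal in all its tables.

These are worst-case statements about finely balanced data with many labels and features. They do not conflict with the experimental results in [1]. We have not determined whether the exact problem, without a gap promise, belongs to $\Sigma_2^p$, nor whether the hardness persists for a bounded number of features.

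## References

[1] A. Antonucci and G. Corani. The multilabel naive credal classifier. *International Journal of Approximate Reasoning*, 83:320–336, 2017.

[2] A. Cano, M. Gómez-Olmedo, and S. Moral. Credal nets with probabilities estimated with an extreme imprecise Dirichlet model. In *Proceedings of ISIPTA*, 2007.

[3] C. Chekuri, F.B. Shepherd, G. Oriolo, and M.G. Scutellà. Hardness of robust network design. *Networks*, 50(1):50–54, 2007.

[4] G. Corani and C.P. de Campos. A tree augmented classifier based on extreme imprecise Dirichlet model. *International Journal of Approximate Reasoning*, 51(9):1053–1068, 2010.

[5] J. De Bock and G. de Cooman. An efficient algorithm for estimating state sequences in imprecise hidden Markov models. *Journal of Artificial Intelligence Research*, 50:189–233, 2014.

[6] C.P. de Campos and F.G. Cozman. The inferential complexity of Bayesian and credal networks. In *Proceedings of IJCAI*, 2005.

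[7] V. Gandikota, B. Ghazi, and E. Grigorescu. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. *SIAM Journal on Computing*, 47(4), 2018.

[8] M.R. Garey, D.S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[9] A. Kulmburg and M. Althoff. On the co-NP-completeness of the zonotope containment problem. *European Journal of Control*, 62, 2021.

[10] D.D. Mauá, C.P. de Campos, A. Benavoli, and A. Antonucci. Probabilistic inference in credal networks: new complexity results. *Journal of Artificial Intelligence Research*, 50:603–637, 2014.

[11] L.J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[12] C.A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89, 1984.

[13] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.

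[14] P. Walley. Inferences from multinomial data: learning about a bag of marbles. *Journal of the Royal Statistical Society: Series B*, 58:3–34, 1996.

[15] M. Zaffalon. Statistical inference of the naive credal classifier. In *Proceedings of ISIPTA*, pages 384–393, 2001.

## Appendix A. Proofs

Repeating every record $s$ times turns an instance with equivalent sample size one into an instance with equivalent sample size $s$ and the same functions $P_{\boldsymbol t}$. It therefore suffices to prove Proposition 1 for $s=1$. We first describe the counts and establish four preparatory results.

### A.1. The Counts

Let $m\ge8$ be a multiple of four, let $K$ be a large even integer, and put $N:=4K$. The observation is $f_k=1$ for all $k$. Set $\lambda_1=\lambda_2=\lambda_3=\frac32$ and $\lambda_k=1$ for $k\ge4$. Then

$$\sum_k\lambda_k^{-1}=m-1,\qquad \sum_k\lambda_k^{-2}=m-\tfrac53 .$$

Set $\sigma_4=1$ and $\sigma_k=0$ for $k\ne4$.

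Each label $C_j$ has its own integer parameters $d,a_1,\dots,a_m$, and counts

$$
\begin{aligned}
n(C_j=1)&=2K-d,& n(C_j=1,F_k=1)&=\lambda_kK+a_k,\\
n(C_j=0)&=2K+d,& n(C_j=0,F_k=1)&=\lambda_kK+\sigma_k-a_k .
\end{aligned}
$$

For the superclass all these parameters are zero. A subclass has $d\ge1$ and one further integer parameter $r$. With $p:=r+d$ and $e:=p+r$, its table with the superclass is:

| | $C_i=0$ | $C_i=1$ |
|---|---|---|
| $C_1=0$ | $K+p$ | $K-p$ |
| $C_1=1$ | $K-r$ | $K+r$ |

We write $g\simeq(g_1,g_2)$ if

$$\Bigl|g-\frac{g_1}K-\frac{g_2}{2K^2}\Bigr|\le\frac A{K^3}\qquad\text{for all }K\ge A,$$

uniformly in the prior. Here $A$ is bounded by a polynomial in $m$ and the absolute values of the label's parameters. The parameters never depend on $K$. All expansions follow from

$$\log\frac{\lambda K+a}{\lambda K}\simeq\Bigl(\frac a\lambda,\,-\frac{a^2}{\lambda^2}\Bigr).$$

"Large $K$" means that $K$ exceeds a polynomial in the stated quantities. Constants hidden in $O(\cdot)$ are absolute.

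Let $u:=t(C_j=1)$. Given $u$, the least value of $\sum_k\log[P(f_k|C_j=0)/P(f_k|C_j=1)]$ is

$$
\Gamma(u):=\sum_k\log\left[\frac{\lambda_kK+\sigma_k-a_k}{2K+d+1-u}\cdot\frac{2K-d+u}{\lambda_kK+a_k+u}\right].
$$

**Proposition 2.** *We have*

$$\Gamma(u)\simeq\bigl(u+\gamma,\ (m-\tfrac53)u^2+\beta u+\kappa\bigr)$$

*for constants $\gamma,\beta,\kappa$. Given $d$, an odd integer $\gamma^*$ and rationals $\beta^*,\kappa^*$, one can choose the $a_k$ so that $\gamma=\gamma^*$, $|\beta-\beta^*|\le\frac23$ and $|\kappa-\kappa^*|\le1$. Their magnitudes are polynomial in $m,d,|\gamma^*|,|\beta^*|,|\kappa^*|$.*

**Proof.** The $k$-th term of $\Gamma$ has coefficients

$$
\left(\frac{\sigma_k-2a_k-u}{\lambda_k}+u-d-\frac12,\quad \frac{u^2+2a_ku+2a_k\sigma_k-\sigma_k^2}{\lambda_k^2}+\frac{2d+1-2u}4\right).
$$

Summing over $k$ gives the stated form. Let $a_1=3g$ with $g$ an integer, and let all $a_k$ other than $a_1,a_4,a_5$ be zero. Then

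$$
\begin{aligned}
\gamma&=1-4g-2(a_4+a_5)-m(d+\tfrac12),\\
\beta+\gamma&=1-\tfrac43g-m(d+1),\\
\kappa&=2a_4-1+\tfrac m4(2d+1).
\end{aligned}
$$

Choose $g$ to bring $\beta+\gamma$ within $\frac23$ of $\beta^*+\gamma^*$. Choose $a_4$ to bring $\kappa$ within one of $\kappa^*$. Since $m(d+\frac12)$ is even, $a_5$ can then be chosen to give $\gamma=\gamma^*$. □

### A.2. The Contribution of a Label

The reduction is governed by

$$L:=\min_{\boldsymbol c'':\,c_1''=1}\ \max_{\boldsymbol c':\,c_1'=0}\ \log D(\boldsymbol c',\boldsymbol c'').$$

Clearly $\Phi\ge\exp L$. If $L\le0$, some sequence with $c_1''=1$ is dominated by no sequence with $c_1'=0$. It is equal to or dominated by a maximal sequence, whose superclass must then be one. Hence

$$L\le0\ \Longrightarrow\ \Phi=1. \tag{A.1}$$

Put $x:=t(C_1=1)$ and

$$W(x):=\log\frac{2K+x}{2K+1-x}\simeq\bigl(x-\tfrac12,\ W_2(x)\bigr),\qquad W_2(x):=\tfrac14-\tfrac x2 .$$

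Once $x$ is fixed, the parameters of different labels are constrained separately. So for $c'_1=0$ and $c''_1=1$,

$$
\log D(\boldsymbol c',\boldsymbol c'')=\min_{0\le x\le1}\Bigl[\rho(x)+\sum_{i=2}^q\varphi^i_{c'_ic''_i}(x)\Bigr]. \tag{A.2}
$$

Here $\rho$ and $\varphi^i$ are the least log-ratios, given $x$, of the factors of Eq. (1) that belong to $C_1$ and to $C_i$. For the superclass $\gamma=1-m/2$, so

$$\rho(x)=\Gamma(x)-W(x)\simeq\bigl(\tfrac32-\tfrac m2,\ (m-\tfrac53)x^2+\text{an affine function of }x\bigr). \tag{A.3}$$

Now fix a subclass, drop the superscript $i$, and write $t_{ab}:=t(C_1=a,C_i=b)$. If the two sequences agree on $C_i$, its feature factors cancel, and

$$
\begin{aligned}
\varphi_{00}&=W+\log\frac{K+p}{K-r+x}\simeq\bigl(e-\tfrac12,\ W_2+(x-r)^2-p^2\bigr),\\
\varphi_{11}&=W+\log\frac{K-p}{K+r+x}\simeq\bigl(-e-\tfrac12,\ W_2+(x+r)^2-p^2\bigr).
\end{aligned} \tag{A.4}
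$$

For $\varphi_{01}$, fix $u$. Eqs. (2) and (3) give $t_{00}=1-x-u+t_{11}$ and $t_{11}\le\min\{x,u\}$. Because $d\ge1$, the ratio $(K+p+t_{00})/(K+r+t_{11})$ is nonincreasing in $t_{11}$. Its minimum is therefore at the feasible value $t_{11}=\min\{x,u\}$, and

$$
\varphi_{01}=W+\min_{0\le u\le1}\left[\log\frac{K+p+1-\max\{x,u\}}{K+r+\min\{x,u\}}+\Gamma(u)\right].
$$

The first coefficient of the bracket is $(d+1-x-u)+(u+\gamma)$, which does not depend on $u$. Consequently

$$
\varphi_{01}\simeq\bigl(\theta,\ W_2+\min_{0\le u\le1}J(u)\bigr),\qquad \theta:=d+\tfrac12+\gamma, \tag{A.5}
$$

where

$$J(u):=(r+\min\{x,u\})^2-(p+1-\max\{x,u\})^2+(m-\tfrac53)u^2+\beta u+\kappa .$$

For $\varphi_{10}$ an upper bound suffices. Take $t_{00}=1-x$ and $t_{10}=x$, with no prior mass on the observed feature values. This gives

$$\varphi_{10}\le W+\log\frac{K-p}{K-r+x}-\Gamma(0), \tag{A.6}$$

and the right-hand side has first coefficient $-\theta$.

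Since $d\equiv e\pmod 2$, Proposition 2 lets us give $\theta$ any value in $e-\frac12+2\mathbb Z$. We always take $e\ge1$ and $-e-\frac12\le\theta\le e-\frac12$. For large $K$, comparing first coefficients in Eqs. (A.4)–(A.6) gives three types of subclass. The inequalities below hold for every $x$.

- **Universal**, if $\theta=-e-\frac12$. Here $\varphi_{00}>\max\{\varphi_{01},\varphi_{11}\}$, so state one is optimal for the candidate. The challenger chooses between $\varphi_{11}$ (weight zero) and $\varphi_{01}$ (weight one).
- **Existential**, if $\theta=e-\frac12$. Here $\varphi_{00}>\varphi_{10}$ and $\varphi_{01}>\varphi_{11}$, so state zero is optimal for the challenger. The candidate chooses between $\varphi_{00}$ (weight zero) and $\varphi_{01}$ (weight one).
- **Fixed**, if $\theta$ is strictly between these values. Here $\varphi_{00}>\varphi_{01}>\varphi_{11}$, so optimal play gives $\varphi_{01}$ (weight one).

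Because these inequalities are pointwise, restricting the players to the listed options does not change $L$. We call the selected function the *contribution* of the label. Its first coefficient is $\theta\in\mathbb Z+\frac12$ for either weight.

**Proposition 3.** *The following subclasses exist. The magnitudes of their parameters are polynomial in $m$ and the magnitudes of the given numbers.*

*(i) **Hinge labels.** Let $m=\mu T^2$, let $0\le b<b'\le T$ be such that $d:=\mu T(b'-b)$ is an integer not less than two, and let $o$ be rational. There is a label of each type whose contribution at weight $w\in\{0,1\}$ has second coefficient*

$$-d^2+w\mu\bigl(H_{b,b'}(Tx)-o\bigr)+O(1).$$

*(ii) **Copy labels.** There is a fixed label whose contribution is $\simeq(\frac12,\ -x^2+\text{an affine function of }x)$. For large $K$, it equals $c_1$ in every maximal sequence.*

*(iii) **Balancing labels.** Given $\theta^*\in\mathbb Z+\frac12$ and rationals $\alpha,\alpha_0$, there is a fixed label whose contribution is $\simeq(\theta^*,\ \alpha x+\alpha_0+O(1))$.*

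**Proof.** (i) Take $r=0$, so that $p=e=d\ge2$ and all three types are available. By Eq. (A.4), the claim holds at weight zero. Put $v:=b/T$ and $\omega:=(b'-b)/T=d/m$. Apply Proposition 2 with

$$\beta^*=-2d-2mv,\qquad \kappa^*=2d+mv^2-\mu o .$$

Using $\max\{x,u\}=u+(x-u)_+$, we obtain

$$J(u)=-d^2-\mu o+m\bigl[(u-v)^2+2\omega(x-u)_+\bigr]+O(1).$$

The bracket is convex in $u$. Its minimiser is $u=v$ if $x\le v$, is $u=x$ if $v\le x\le v+\omega$, and is $u=v+\omega$ otherwise. In every case the minimiser lies in $[0,1]$, and the minimum is

$$(x-v)_+^2-(x-v-\omega)_+^2=T^{-2}H_{b,b'}(Tx).$$

Eq. (A.5) now gives the claim at weight one.

(ii) Take $r=m$, $d=1$, $\gamma^*=-1$, $\beta^*=1$ and $\kappa^*=0$. Then $\theta=\frac12$ and the label is fixed. Each term of $J$ is nondecreasing in $u$, so its minimum is $J(0)=r^2-(p+1-x)^2+\kappa$. This gives the expansion.

Under any prior, the quantity $\sum_k\log[P(f_k|C_i=0)/P(f_k|C_i=1)]$ lies between $\Gamma(u)$ and

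$$\Gamma(u)+\sum_k\left[\log\Bigl(1+\frac{1-u}{\lambda_kK+\sigma_k-a_k}\Bigr)+\log\Bigl(1+\frac u{\lambda_kK+a_k}\Bigr)\right].$$

The first coefficients of these bounds are $u-1$ and $u+m-2$. Both have absolute value at most $m-1$. On the other hand, for either value of $c_1$,

$$\log\frac{P(C_i=c_1|c_1)}{P(C_i\ne c_1|c_1)}\ge\log\frac{K+m}{K-m+1},$$

and the right-hand side has first coefficient $2m-1$. So for large $K$, a sequence with $c_i\ne c_1$ is dominated by the one obtained by flipping $c_i$.

(iii) Let $r$ be an integer nearest to $\alpha/2$. Let $p$ be the least integer exceeding $|r|+|\theta^*|+1$ with $p+r\equiv\theta^*+\frac12\pmod2$. Then $d\ge1$, the value $\theta=\theta^*$ is available, and the label is fixed.

Take $\beta^*=-2(m+p+|r|+3)$. The slope of $J$ is at most $(2|r|+2)+2(p+1)+2m+\beta$, which is negative. Its minimum is therefore

$$J(1)=\alpha x+r^2-p^2+m+\beta^*+\kappa^*+O(1).$$

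Choose $\kappa^*$ to make the constant term $\alpha_0$. □

### A.3. From Counts to Records

**Proposition 4.** *Consider $g+3$ Boolean columns, three with reference frequency $\frac34$ and $g$ with reference frequency $\frac12$. Prescribe integer counts $n(Y=1)$ for all columns and $n(Y=1,Y'=1)$ for some pairs. Suppose each is within $A$ of its value for $4K$ records with pairwise independent columns and the reference frequencies.*

*There is an even integer $N_0$, polynomial in $g$, with the following property. If $K$ is a multiple of $N_0$ and $K\ge N_0(g+3)^2A$, then $4K$ records with the prescribed counts can be built in time polynomial in $K$ and $g$.*

**Proof.** Assign distinct nonzero vectors $v_1,\dots,v_g\in\mathbb F_2^\ell$ to the unbiased columns, with $2^\ell=O(g)$. The rows $(\langle z,v_i\rangle)_{i\le g}$, for $z\in\mathbb F_2^\ell$, have unbiased and pairwise independent columns. So does every translate of this table by a fixed row.

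Stack its translates by all rows with at most two ones. Then take the Cartesian product with a table of $64$ rows in which the three biased columns are independent with frequency $\frac34$. The result has $N_0=O(g^3)$ rows, pairwise independent columns and the reference frequencies. It contains every row with at most two ones. Start from $4K/N_0$ copies of it.

Write $[Y]$ and $[Y,Y']$ for the rows with ones exactly in the indicated columns, and $[\,]$ for the zero row. Among all single and pair counts:

- replacing $[\,]$ by $[Y]$ raises $n(Y=1)$ by one and changes no other;
- replacing $[Y]$ and $[Y']$ by $[Y,Y']$ and $[\,]$ raises $n(Y=1,Y'=1)$ by one and changes no other.

Both moves preserve the number of rows and can be reversed. At most $(g+3)^2A$ moves are needed, so the required rows never run out. □

### A.4. The Simulation

We first express the game through a minimum over a real variable. For a function $g$ on $X$, let $\bar g$ be its average over $X$.

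**Proposition 5.** *Given a cancellation game, one can compute nonnegative integers $\Lambda,\pi_1,\dots,\pi_{T-1}$ and an affine function $\ell$, all of magnitude polynomial in its size, such that*

$$G_w(\xi):=-\Lambda\xi^2+\ell(\xi)+\sum_{j=1}^{T-1}\pi_j(\xi-j)_++\sum_{i=1}^hw_i\bigl(H_i(\xi)-\bar H_i\bigr)$$

*satisfies, for all $w\in[0,1]^h$,*

$$\min_{0\le\xi\le T}G_w(\xi)=\min_XZ_w-\bar Z_w .$$

**Proof.** At the integers of $[0,T]$ outside $X$, give $B$ the value $\max_X|B|+hT^2$. Extend $B$ to $[0,T]$ by linear interpolation, and put $\Lambda:=h+2\max_{[0,T]}|B|$. With $\{\xi\}$ denoting the fractional part, define

$$G_w(\xi):=B(\xi)-\bar B+\Lambda\{\xi\}(1-\{\xi\})+\sum_iw_i\bigl(H_i(\xi)-\bar H_i\bigr).$$

The function $B(\xi)+\Lambda\{\xi\}(1-\{\xi\})+\Lambda\xi^2$ is continuous, and it is affine between consecutive integers. Its slope jumps at $j$ by

$$\pi_j=2\Lambda+B(j+1)-2B(j)+B(j-1)\ge0 .$$

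So $G_w$ has the stated form.

Between consecutive integers, $G_w$ is a quadratic with leading coefficient at most $h-\Lambda\le0$. Its minimum is therefore attained at an integer $j$, where $G_w(j)=Z_w(j)-\bar Z_w$. Since $0\le H_i\le T^2$, this value is nonnegative when $j\notin X$. Its minimum over $X$ is nonpositive, and the claim follows. □

**Proof of Proposition 1.** Put $\delta:=\eta/(4(T+1))$. With weights in $\{0,\frac1R,\dots,1\}$, let

$$V:=\min_{\text{existential weights}}\ \max_{\text{universal weights}}\ \min_\xi G_w(\xi).$$

If $Z_w$ vanishes on $X$, Proposition 5 gives $\min G_w=0$. If $\max_X|Z_w|\ge\eta$, the range of $Z_w$ on $X$ has length at least $\eta$, because $Z_w(0)=0$. Its average then exceeds its minimum by at least $\eta/(T+1)$. Since always $\min G_w\le0$, we obtain

$$E_R=0\ \Longrightarrow\ V=0,\qquad E_R\ge\eta\ \Longrightarrow\ V\le-4\delta. \tag{A.7}$$

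*Replacing the kinks by hinges.* For a positive integer $Q$, the function $QH_{j,\,j+1/(2Q)}(\xi)$ differs from $(\xi-j)_+$ by at most $1/(4Q)$. Take $Q:=\lceil(1+\sum_j\pi_j)/\delta\rceil$. Let $\tilde G_w$ be $G_w+2\delta$ with each $(\xi-j)_+$ replaced in this way. Then

$$|\tilde G_w-G_w-2\delta|\le\delta/4 .$$

The function $\tilde G_w$ involves $h':=h+Q\sum_j\pi_j$ hinges, counted with multiplicity.

Choose a polynomially bounded multiple $\mu$ of $4Q$ with

$$\mu\ge C h'/\delta,\qquad \mu\ge(h'+3)^{1/\varepsilon},$$

where $C\ge8$ is a sufficiently large absolute constant. Set $m:=\mu T^2$. All $h'$ hinges meet the conditions of Proposition 3(i).

*The root block.* Take the superclass and $m$ copy labels. By Eq. (A.3), their contributions sum to

$$\simeq\bigl(\tfrac32,\ \text{an affine function of }x+O(1)\bigr).$$

Add a balancing label that brings the total to $\simeq(0,O(1))$.

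*The game block.* Take the following labels:

- for each $H_i$, a hinge label of the same type as $H_i$, with $o=\bar H_i$;
- for each of the other $h'-h$ hinges, a fixed hinge label with $o=0$;
- $M$ copy labels, where $M\in\{\Lambda m,\Lambda m+1\}$ is such that $h'+M$ is odd.

Their first coefficients sum to an element of $\mathbb Z+\frac12$ that does not depend on the weights. Note that $\Lambda mx^2=\mu\Lambda(Tx)^2$. Hence their second coefficients sum to $\mu\tilde G_w(Tx)+O(h')$ plus an affine function of $x$ that does not depend on the weights. Add a balancing label that cancels the first coefficient and this affine function. For every $w\in\{0,1\}^h$ the block then contributes

$$\simeq\bigl(0,\ \mu\tilde G_w(Tx)+O(h')\bigr).$$

*The instance.* It consists of the root block and $R$ replicas of the game block. The number of labels in each block and all their parameters are polynomial in $S$ and $1/\eta$, and do not depend on $R$ or $K$.

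Apply Proposition 4 to the features, the root block and one game block, and then duplicate the columns of the game block. Every condition imposed on $K$, here and below, is a lower bound polynomial in $S$ and $1/\eta$. This gives the bounds on $N$, $q$ and the running time.

The reference values of all cells are at least $K/2=N/8$. Also, every subclass has $d\ge1$. So the instance is regular for large $K$.

*Its value.* The function $\tilde G_w$ is affine in $w$. The $R$ replicas therefore act through the average $w$ of their weight vectors, whose entries range freely over $\{0,\frac1R,\dots,1\}$. Multiplying the bracket in Eq. (A.2) by $2K^2/(\mu R)$ gives

$$\tilde G_w(Tx)+O(h'/\mu)+O(A'/K),$$

where $A'$ is polynomial in $S$ and $1/\eta$ and independent of $R$. By the choice of $C$, and for large $K$, each error term is at most $\delta/4$. Therefore

$$V+\delta\le\frac{2K^2}{\mu R}\,L\le V+3\delta. \tag{A.8}$$

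*Part (a).* Eqs. (A.7) and (A.8) give $L\ge\mu\delta R/(2K^2)\ge R/N^2$. Hence $\Phi\ge\exp(R/N^2)$.

*Part (b).* The same equations give $L<0$, so $\Phi=1$ by Eq. (A.1).

If no hinge is existential, the all-ones sequence is an optimal candidate. It is thus dominated by no sequence with $c'_1=0$. For the remaining challengers, use the prior that puts all its mass on labels and features equal to one. Changing $c_i$ from one to zero, for $i\ge2$, adds

$$\log\frac{K-r}{K+r+1}+\Gamma(1)$$

to the log-probability. The first coefficient of this quantity is $\gamma-2r=\theta-e-\frac12\le-1$. For large $K$, then, the all-ones sequence is the most probable one with $c_1=1$ under this prior. So it is maximal.

*Part (c).* For $R=1$, all but $h'+3$ labels are copy labels, and $h'+3\le\mu^\varepsilon\le q^\varepsilon$. Proposition 3(ii) gives the second claim.

For the first claim, $|V|$ is polynomially bounded, so Eq. (A.8) gives $L>-\log(1+\frac1{2K})$ for large $K$. Take any prior with $x=0$ and $t(C_1=0,F_k^1=1)=1$ for all $k$. Under it, the log-ratio of the superclass factors is

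$$\rho(0)+\sum_k\log\Bigl(1+\frac1{n(C_1=0,F_k=1)}\Bigr)\ge\rho(0)+\log\Bigl(1+\frac1{2K}\Bigr).$$

By Eq. (A.2) and the definition of $L$, each sequence with $c_1=1$ is strictly less probable under this prior than some sequence with $c_1=0$. A most probable sequence under this prior therefore has $c_1=0$, and it is maximal. □

### A.5. The Theorems

**Proof of Theorem 1.** We use the following problem, which is $\Sigma_2^p$-complete [11, 13]. Given a CNF formula $\chi(y,z)$ with at most three literals per clause, is there a $y$ for which $\chi(y,\cdot)$ is unsatisfiable?

We may assume that each literal occurs at most three times. Indeed, as in [12], replace each occurrence of a variable by a new $z$-variable, and link the original variable and its replacements by a cycle of implications.

*The game.* Create one *site* for each variable, followed by one for each clause, and number the sites $0,1,2,\dots$ Let $T$ be ten times their number. Let $X$ consist of $0$ and the points $10g+7$, $10g+8$, $10g+9$ for every site $g$.

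A variable site $g$ has six hinges:

- three *positive* ones, starting at $10g+a$ for $a\in\{0,4,5\}$;
- three *negative* ones, starting at $10g+a$ for $a\in\{1,2,6\}$.

Assign each occurrence of the variable to its own hinge of the corresponding sign. That hinge ends at $10g'$, where $g'$ is the site of the clause. Unassigned hinges end at $T$. A clause site $g$ has two further hinges $H_{10g,T}$.

For each $y$-variable, the hinge starting at $10g$ is existential. All other hinges are universal. Finally, set

$$B(j):=\sum_{\text{clause sites }g}(j-10g)_+^2-\sum_{\text{variable sites }g}\ \sum_{a\in\{0,4,5\}}(j-10g-a)_+^2 .$$

*Correctness.* For weights in $\{0,1\}$, we can write on $X$

$$Z_w(j)=\sum_g\sum_{a=0}^6\nu_{g,a}\,(j-10g-a)_+^2$$

with integer coefficients. Let $U_g(\xi):=\sum_a\nu_{g,a}(\xi-10g-a)^2$. At the three points of $X$ belonging to site $g$, the function $Z_w$ equals $\sum_{g'\le g}U_{g'}$. By induction on $g$, $Z_w$ vanishes on $X$ if and only if every $U_g$ is the zero polynomial.

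By Example 2, at a variable site this means that the selected hinges are exactly the positive ones or exactly the negative ones. We read these as the two truth values. For a $y$-variable, the existential weight determines which of the two is possible.

At a clause site, $U_g=0$ means that the number of selected incoming hinges equals one plus the number of selected hinges among the site's own two. This can be arranged exactly when the clause is satisfied.

Thus $E_1=0$ if $\chi(y,\cdot)$ is satisfiable for every $y$. Otherwise $E_1\ge1$, since $Z_w$ is integer-valued on $X$. Proposition 1 with $R=\eta=1$ gives the hardness in part 1.

If there are no $y$-variables, the same construction starts from unsatisfiability, which is coNP-complete. By Proposition 1(b), the all-ones sequence has $\Psi=1$ when $\chi$ is unsatisfiable. Otherwise its value of $\Psi$ is at least $\Phi\ge1+N^{-2}$. This gives the hardness in part 2.

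*Membership.* By Theorem 4(1), proved below, we can estimate $\log D$ within $N^{-2}/5$ in polynomial time. Since $\log(1+N^{-2})\ge N^{-2}/2$, the condition "for every $\boldsymbol c'$ the estimate is at most $N^{-2}/4$" separates the two cases of part 2. Prefixing "there is a $\boldsymbol c''$ with $c''_1=1$" separates those of part 1. □

**Proof of Theorem 2.** Use the instance from the proof of Theorem 1(1), together with Proposition 1(c). Some maximal sequence has $c_1=0$, and at least $q-q^\varepsilon$ labels equal $c_1$ in all maximal sequences.

If $\Phi=1$, some maximal sequence also has $c_1=1$, so all these labels are indeterminate. If $\Phi>1$, all of them are zero in every maximal sequence. □

**Proof of Theorem 3.** It is NP-complete to decide whether a graph has a cut with at least $k$ edges [8]. Let the vertices be $1,\dots,T-1$ and the edge set be $\mathcal E$, with $1\le k\le|\mathcal E|$. Put $\Delta:=2|\mathcal E|$ and $X:=\{0,\dots,T\}$.

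*The game.* For each edge $\{a,b\}$ with $a<b$, take two existential hinges $H_{a,b}$. For each vertex $v$, take $\Delta$ universal hinges $H_{0,v}$ and $\Delta$ universal hinges $H_{v,T}$. Set

$$B(j):=-\bigl((T-1)\Delta-k+1\bigr)j^2-\sum_{\{a,b\}\in\mathcal E,\ a<b}H_{a,b}(j).$$

Regard the sum of the two weights of an edge, minus one, as a flow in $[-1,1]$ from $a$ to $b$. Let $o_v$ be the resulting net outflow at $v$. Write $\Delta-\alpha_v$ and $\Delta-\alpha'_v$ for the total weights of the hinges $H_{0,v}$ and $H_{v,T}$. The second player can give $\alpha_v$ and $\alpha'_v$ any values in $[0,\Delta]$ that are multiples of $1/R$. On $X$,

$$
Z_w(j)=\sum_{v=0}^{T-1}\nu_v(j-v)_+^2,\qquad \nu_0=k-1-\sum_{v\ge1}\alpha_v,\qquad \nu_v=o_v+\alpha_v-\alpha'_v\quad(v\ge1).
$$

*No large cut.* Suppose every cut has at most $k-1$ edges. For any move of the first player, $\sum_v(-o_v)_+$ is the net flow into $\{v:o_v<0\}$, so it is at most $k-1$. Set $\alpha_v:=(-o_v)_+$, and increase $\alpha_1$ until $\sum_v\alpha_v=k-1$. Then set $\alpha'_v:=o_v+\alpha_v$. All these numbers are multiples of $1/R$ in $[0,\Delta]$, and every $\nu_v$ is zero. Hence $E_R=0$.

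*A large cut.* Suppose at least $k$ edges have exactly one end in a vertex set $Y$. The first player sends one unit into $Y$ along each of them. Whatever the reply,

$$\nu_0+\sum_{v\in Y}\nu_v\le(k-1)-k=-1,$$

so $|\nu_v|\ge1/T$ for some $v$.

Let $\tau_j:=\sum_{v\le j}\nu_v$, with $\tau_{-1}:=0$ and $Z_w(-1):=0$. For $0\le j<T$,

$$Z_w(j+1)-2Z_w(j)+Z_w(j-1)=\tau_j+\tau_{j-1}.$$

By induction, $|\tau_j|\le4T\max_X|Z_w|$, and so $|\nu_j|\le8T\max_X|Z_w|$. Hence $E_R\ge1/(8T^2)$.

*Amplification.* Both conclusions hold for every $R$. Apply Proposition 1 with $\eta=1/(8T^2)$ and a polynomially bounded $R\ge\Pi^{3/\varepsilon}$. If a large cut exists, then $\Phi=1$. Otherwise

$$\log\Phi\ge R/\Pi^2\ge(R\Pi)^{1-\varepsilon}\ge q^{1-\varepsilon},$$

so $\Phi\ge2^{q^{1-\varepsilon}}$. □

**Proof of Theorem 4.** *Part 1.* If $c'_j=c''_j$, the feature factors of $C_j$ cancel. Otherwise the minimum has $t(c'_j,f_k^j)=0$ and $t(c''_j,f_k^j)=t(c''_j)$ for all $k$.

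Parametrise what remains by $x=t(C_1=1)$ and, for each subclass, by $t_{11}=xy_i$ and $t_{01}=(1-x)z_i$, with $x,y_i,z_i\in[0,1]$. The log-ratio is a term in $x$ plus one term in $(x,y_i,z_i)$ for each subclass.

Each term is a signed sum of $O(m)$ logarithms. Their arguments are at least one, by positivity, and have partial derivatives $O(s)$. A grid of step proportional to $\zeta/(sqm)$ therefore suffices. For each grid value of $x$, the pairs $(y_i,z_i)$ are searched separately.

*Part 2.* On a positive instance, each of the $q$ factors $P(c_1)$ and $P(c_i|c_1)$ is within a factor $1+s$ of the corresponding relative frequency. Replace them by these frequencies. Every log-ratio changes by at most $2q\log(1+s)$.

The prior now enters only through the feature factors. The marginals $t(c_j)$ can be chosen independently, since the product tables $t(c_1,c_i)=t(c_1)t(c_i)$ are feasible. So the least log-ratio is a sum of $q$ terms, the $j$-th depending only on $c'_1,c''_1,c'_j,c''_j$. Using a grid as in part 1, replace each term by an integer within distance one of it. These integers have magnitude $O(m\log(N+s))$, and the additional error is at most $q$.

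Fix $c''_1$. For each value of $c'_1$, the maximum over the other states of $\boldsymbol c'$ is taken term by term. The maximum over $\boldsymbol c'$ thus has the form

$$\max\Bigl\{\sum_jU_j(c''_j),\ \sum_jU'_j(c''_j)\Bigr\}$$

with polynomially bounded integers $U_j,U_j'$. Dynamic programming over $j$ lists all pairs of sums attainable with $c''_l=c$. Take the least maximum over these pairs and over the permitted values of $c''_1$. The result is within $q(1+2\log(1+s))$ of $\log\Phi_l(c)$. □
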